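# Recovering a Full Ranking Model from Short Incomplete Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

Rankings of $k$ items out of $n$ identify only $O(n^k)$ of the $n!-1$ parameters of a ranking model. This paper asks how well they determine the model itself, in the Wasserstein distance associated with the normalized Kendall's tau. We prove that if a model lies within $\eta$ of some distribution on at most $(ek/s)^s$ permutations, where $1\le s\le k$, then every ranking model with the same $k$-item marginals lies within $O(\eta+s^2/k^2)$ of it, whatever $n$. With a simple converse, this characterizes the families of models that are stably determined by marginals of bounded length. We then build an estimator that uses $N$ rankings of uniformly random $k$-subsets and no structural information. With $h\asymp\min(k,\log N)$ and $(eh/s)^s$ permutations, its risk is $O(\eta+s^2/(kh))$ once $N\ge (nk)^3$. This rate is minimax up to universal constants, provided that $s$, $ns/(kh)$ and $\eta kh/s$ exceed a universal constant. The main tool is a Jackson-type approximation theorem for functions of incomplete rankings.

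## 1. Introduction

The preferences of a population over items $[\![n]\!]=\{1,\dots,n\}$ are described by a probability distribution $p$ on the symmetric group $\mathfrak S_n$, called a *ranking model*. In surveys and recommender systems, each individual orders only a few items. Many questions still concern $p$ as a whole: which segments the population contains, how large they are, and how each of them orders the catalog.

Sibony et al. (2015) gave a statistical framework for such *incomplete rankings*, based on the multiresolution analysis (MRA) of Clémençon et al. (2014). They determined which linear components of $p$ are identifiable and showed how to estimate them. Since most components are not identifiable, they set the recovery of $p$ aside and allowed their estimator to take negative values.

Recovery of $p$ has mainly been studied under an exact structural hypothesis, such as the Plackett-Luce form (Hajek et al., 2014) or sparsity (Jagabathula & Shah, 2011). The closest result is due to Mao & Wu (2022): a mixture of $R$ permutations is identified, among such mixtures, by groups of $\lfloor\log_2R\rfloor+1$ pairwise comparisons. Another line of work summarizes an arbitrary ranking model by a simpler one and measures the loss by mass transportation (Achab et al., 2019; Clémençon & Irurozki, 2026).

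The purpose of this paper is to show that short rankings recover an *arbitrary* ranking model as well as its best sparse summary does, up to a constant factor and an additive term, and to find the exact order of that term. Suppose for instance that $p$ is within $\varepsilon$ of the empirical distribution of $R$ full rankings. Then rankings of length
$$O\left(\frac1{\sqrt\varepsilon}\Big(1+\frac{\log R}{\log(1/\varepsilon)}\Big)\right)$$
determine $p$ within $O(\varepsilon)$ among all ranking models, for every $n$. Rankings this short are in general insufficient to reconstruct an individual's preferences to that accuracy. The population is recovered more precisely than its members.

Section 2 states the identifiability results. Section 3 proves the approximation theorem on which they rest. Section 4 derives an estimator, section 5 gives matching lower bounds, and section 6 discusses computation.

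**Notations.** The letters $C$ and $c$ denote positive universal constants that may change from line to line, and $\asymp$ denotes equality up to such constants. Let $\Omega$ be the set of pairs of items and $\mu$ the uniform distribution on $\Omega$. A permutation $\sigma$ is identified with its vector of pairwise comparisons $(\sigma_\omega)_{\omega\in\Omega}\in\{0,1\}^\Omega$. For $x,y\in\{0,1\}^\Omega$ we set
$$\tau(x,y)=\mu\{\omega: x_\omega\ne y_\omega\},\qquad \tau(x,Y)=\min_{y\in Y}\tau(x,y).$$
On $\mathfrak S_n$, this is Kendall's tau distance normalized to have diameter 1.

## 2. Problem Statement

**Probabilistic model.** Let $4\le k\le n$. An observation is the ranking $\Pi=\Sigma_{|\mathbf A}$ induced by $\Sigma\sim p$ on an independent, uniformly random $k$-subset $\mathbf A$. The law of $\Sigma_{|A}$ is the marginal $M_Ap$. Throughout, a ranking model is *nonnegative*. We compare the marginals of two models through
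$$\mathcal E_k(p,q)=\mathbb E\|M_{\mathbf A}p-M_{\mathbf A}q\|_2^2,\qquad \theta_k(p,q)=\mathbb E\|M_{\mathbf A}p-M_{\mathbf A}q\|_1 .$$
The first is the loss of Sibony et al. (2015) for this design, and $\theta_k\le\sqrt{k!\,\mathcal E_k}$.

We recall their Theorems 1 and 2. The space of functions on $\mathfrak S_n$ is the direct sum of the constants and of subspaces $W_B$, for $B\subset[\![n]\!]$ with $|B|\ge2$. The dimension of $W_B$ is the derangement number $d_{|B|}$. The $k$-item marginals determine the components with $|B|\le k$ and do not depend on the others.

**Definition 1** (Performance measure). The Wasserstein distance $\mathcal W(p,q)$ is the minimum of $\mathbb E\,\tau(\Sigma,\Sigma')$ over all couplings of $\Sigma\sim p$ and $\Sigma'\sim q$. For real $R\ge1$, the *distortion* of $p$ is
$$D_R(p)=\min_{Y\subset\mathfrak S_n,\ 1\le|Y|\le R}\mathbb E\,\tau(\Sigma,Y).$$
It is the distance from $p$ to the set of models with at most $R$ atoms.

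For integers $1\le s\le h$ we write
$$R(h,s)=(eh/s)^s .$$
This quantity increases with $s$ and is at most $e^h$.

**Identifiability.** The following theorem is proved in section 3.

**Theorem 1.** *For all ranking models $p$ and $q$,*
$$\mathcal W(p,q)\le C\min_{1\le s\le k}\Big\{D_{R(k,s)}(p)+\frac{s^2}{k^2}\Big\}+2e^{k/2}\,\theta_k(p,q).$$

Nothing is assumed about $q$ except nonnegativity. That assumption is essential, since adding any element of $W_B$ with $|B|>k$ leaves the marginals unchanged. The length announced in the introduction corresponds to $s=1+\lfloor2\log R/\log(1/\varepsilon)\rfloor$ and $k=\lceil s/\sqrt\varepsilon\rceil$.

A distortion term is necessary for every $p$.

**Proposition 1.** *Let $p$ be a ranking model.*

1. *For each integer $R\ge1$, some ranking model $q$ satisfies $\mathcal E_k(p,q)\le1/R$ and $\mathcal W(p,q)\ge D_R(p)$.*
2. *Some ranking model $q$ has the same $k$-item marginals as $p$ and satisfies $\mathcal W(p,q)\ge D_R(p)$ for $R=1+\sum_{j=2}^k\binom njd_j$.*

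*Proof.* In both cases it suffices to find a suitable $q$ with at most $R$ atoms. The empirical distribution of $R$ independent draws from $p$ has expected loss $\mathcal E_k$ at most $1/R$, which gives the first claim. For the second, the marginals of ranking models lie in an affine space of dimension $R-1$, so Carathéodory's theorem applies. □

Consider a family $\mathcal C$ of ranking models, on arbitrary numbers of items. Call it *recoverable* if for every $\varepsilon>0$ there are $k$ and $\delta>0$ with the following property: for every $p\in\mathcal C$ and every ranking model $q$ on the same $n$ items, $\mathcal E_{\min(k,n)}(p,q)\le\delta$ implies $\mathcal W(p,q)\le\varepsilon$.

**Corollary 1.** *A family $\mathcal C$ is recoverable if and only if $\sup_{p\in\mathcal C}D_R(p)\to0$ as $R\to\infty$.*

*Proof.* Necessity follows from the first part of Proposition 1. For sufficiency, apply Theorem 1 with $s=1$, taking $k$ large and then $\delta$ small. If $n<k$, use instead $\mathcal W(p,q)\le\|p-q\|_1\le\sqrt{k!\,\delta}$. □

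Theorem 1 also covers continuous heterogeneity. The *VC dimension* of $X\subset\mathfrak S_n$ is the largest number of pairs on which the members of $X$ realize all possible orientations.

**Corollary 2.** *Let $X\subset\mathfrak S_n$ be nonempty, with VC dimension at most $v$, where $v\ge1$. If $p$ and $q$ have the same $k$-item marginals and $\Sigma\sim p$, then*
$$\mathcal W(p,q)\le C\big(\mathbb E\,\tau(\Sigma,X)+v^2/k^2\big).$$

*Proof.* We may assume $k\ge16v$. By Haussler (1995), a subset of $\{0,1\}^\Omega$ of VC dimension at most $v$ contains an $\varepsilon$-net of size at most $e(v+1)(2e/\varepsilon)^v$. For $\varepsilon=v^2/k^2$, this size is at most $(7k/v)^{2v}\le R(k,4v)$. Apply Theorem 1 with $s=4v$. □

**Example 1.** Suppose that the items have unknown features $z_i\in\mathbb R^v$. The rankings induced by the scores $\langle u,z_i\rangle$, for $u\in\mathbb R^v$, form a set of VC dimension at most $v$. Corollary 2 thus applies to every distribution of the user vector $u$, and it allows arbitrary deviations from the factor model.

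## 3. A Jackson Theorem for Incomplete Rankings

In classical approximation theory, a Jackson theorem bounds the error made when a Lipschitz function is replaced by a function of low degree. The next result plays this role for the scales of the MRA.

**Theorem 2.** *Let $1\le s\le h\le k$ be integers, and let $Y\subset\mathfrak S_n$ satisfy $1\le|Y|\le R(h,s)$. There are functions $(u_y)_{y\in Y}$ and $u_*$ on the rankings of $k$ items, with $\sum_y|u_y|\le e^{h/2}$ and $|u_*|\le e^{h/2}$, such that for every $\sigma\in\mathfrak S_n$:*

1. *the numbers $\varphi_y(\sigma)=\mathbb E\,u_y(\sigma_{|\mathbf A})$ are nonnegative and sum to 1;*
2. $\displaystyle \mathbb E\,u_*(\sigma_{|\mathbf A})=\sum_{y\in Y}\varphi_y(\sigma)\,\tau(\sigma,y)\le C\Big(\tau(\sigma,Y)+\frac{s^2}{kh}\Big).$

In particular, taking $h=k$, every 1-Lipschitz function $f$ is approximated at each $\sigma$ within $C(\tau(\sigma,Y)+s^2/k^2)$ by $\sum_yf(y)\varphi_y$. This approximant is orthogonal to every $W_B$ with $|B|>k$.

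**Signed statistics.** We build the $\varphi_y$ from statistics that may be negative but whose expectations are probabilities. A *reading* of $\sigma$ is a pair $(\omega,\sigma_\omega)$ with $\omega\sim\mu$.

**Definition 2** (Probe). A probe of length $m$ and weight $\Lambda$, with outcomes in a finite set $O$, is a function $G:O\times(\Omega\times\{0,1\})^m\to\mathbb R$ with two properties.

- For all $z$, $\sum_o|G(o,z)|\le\Lambda$.
- For every $\sigma$, the map $o\mapsto\mathbb E\,G(o,Z)$ is a probability distribution on $O$, where $Z$ consists of $m$ independent readings of $\sigma$.

We say that the probe *returns* $o$ with probability $\mathbb E\,G(o,Z)$. Given an integer batch size $b\ge1$, the probe has *cost* at most $x$ if $m\le bx$ and $\Lambda\le e^x$.

Probes compose like the steps of a randomized algorithm. Suppose that the outcome $o$ of $G$ selects a second probe $G_o$, applied to fresh readings. Then $G(o,z)G_o(o',z')$ defines a probe whose outcome probabilities are the products of those of $G$ and $G_o$. Its length is at most $m+\max_om_o$ and its weight is at most $\Lambda\max_o\Lambda_o$. Merging outcomes does not increase the weight, and coin tosses have cost 0.

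By induction, a finite decision tree of probes is a probe, and its cost is at most the largest total cost along a path. We can therefore analyze it with ordinary probability. Fix $b$ for the next three lemmas.

**Finding a disagreement.** Direct sampling needs about $1/\delta$ readings to find an event of probability $\delta$. A probe needs only about $1/\sqrt\delta$.

**Lemma 1.** *Let $S\subset\Omega$ and $g\in\{0,1\}^\Omega$. Let $r\ge2$ be an integer, and let $a\ge1$ satisfy either $a=1$ or $ab\mu(S)\le1$. There is a probe of cost at most $Cr\log(2a)$, with outcomes in $S\cup\{\perp\}$, that returns each $\omega\in S$ with probability*
$$\lambda\,\mu(\omega)\,\mathbb 1\{\sigma_\omega\ne g_\omega\},$$
*where $\lambda=\lambda(\sigma)\le ar^2b$. If $\delta=\mu\{\omega\in S:\sigma_\omega\ne g_\omega\}$ satisfies $ar^2b\delta\ge4$, it returns $\perp$ with probability at most $1/2$.*

*Proof.* With $T_l$ the Chebyshev polynomials, let $F(x)=r^{-2}\sum_{i,j=1}^rT_{|i-j|}(1-2x)$. This is the Fejér kernel:
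$$F(\sin^2t)=\frac1{r^2}\sum_{i,j}\cos(2(i-j)t)=\frac{\sin^2(rt)}{r^2\sin^2t}.$$
Using $|\sin(lt)|\le |l||\sin t|$, we obtain on $[0,1]$
$$0\le F(x)\le\min\{1,1/(r^2x)\},\qquad 1-F(x)\le r^2x. \tag{1}$$
Write $1-F(x)=x\sum_{i=0}^{r-2}c_ix^i$. The Chebyshev recurrence gives $\sum_i|c_i|\le7^r$.

Take $r$ batches of $b$ readings. Call a reading a *hit* if $\omega\in S$ and $\sigma_\omega\ne g_\omega$. Let $I_l$ indicate that batch $l$ contains a hit, and set
$$G(\omega,\cdot)=a\,\mathbb 1\{\text{the first hit of batch } r \text{ is at }\omega\}\sum_{i=0}^{r-2}c_ia^iI_1\cdots I_i,\qquad G(\perp,\cdot)=1-\sum_\omega G(\omega,\cdot).$$
The weight is at most $1+2(7a)^r$.

If $\delta=0$, the probe returns $\perp$. Otherwise let $u=\mathbb EI_1=1-(1-\delta)^b$, so that $\frac12\min(1,b\delta)\le u\le\min(1,b\delta)$. The hypothesis on $a$ gives $au\le1$. Independence of the batches yields the stated probabilities, with $\lambda=(1-F(au))/\delta$, and $\perp$ has probability $F(au)$. All the claims now follow from (1). □

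**Refining an approximation.** Learning one bit per disagreement would lose a logarithmic factor. To avoid this, we split the pairs into two classes. Pairs on which the candidates are divided are few, so they are cheap to search. On the remaining pairs, a disagreement is very informative. Set
$$\varepsilon_j=4^{-j}/b .$$

**Lemma 2.** *Let $j\ge1$, and let $Y\subset\mathfrak S_n$ be nonempty, with diameter at most $32\varepsilon_j$. There is a probe of cost at most $C2^j\log(2|Y|)/j$ with the following property. If $\tau(\sigma,Y)\le\varepsilon_j/1000$, then with probability at least $3/4$ it returns $g\in\{0,1\}^\Omega$ such that $\tau(\sigma,g)\le\varepsilon_j$.*

*Proof.* We maintain a probability vector $w$ on $Y$, initially uniform, for $T=\lceil200\log(2|Y|)\rceil$ steps. At the start of a step, let $g$ be the coordinatewise $w$-majority, and let $\kappa_\omega=w\{y:y_\omega\ne g_\omega\}\le1/2$. Then
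$$\sum_\omega\mu(\omega)\kappa_\omega\le\sum_\omega\mu(\omega)\,2\kappa_\omega(1-\kappa_\omega)=\sum_{y,y'}w(y)w(y')\tau(y,y')\le32\varepsilon_j .$$
Hence $S=\{\omega:\kappa_\omega>2^{-j}\}$ satisfies $\mu(S)\le32\cdot2^{-j}/b$. The step does one of the following.

- With probability $1/2$, it applies Lemma 1 to $S$ and $g$, with $a=\max(1,2^j/32)$. This *cheap* search has order $i=1$.
- With probability $1/(2j)$, it applies Lemma 1 to $\Omega\setminus S$ and $g$, with $a=1$. This *expensive* search has order $i=j$.
- Otherwise it does nothing.

In both searches we take $r=\lceil(8\cdot4^j/a)^{1/2}\rceil$, so that
$$8/\varepsilon_j\le ar^2b\le16/\varepsilon_j. \tag{2}$$
Their costs are at most $Cj2^{j/2}$ and $C2^j$ respectively.

When a search of order $i$ returns a pair $\omega$, we multiply $w(y)$ by $2^{-i}$ for all $y$ with $y_\omega=g_\omega$, and renormalize. In both cases $\kappa_\omega\le2^{-i}$. The total mass before renormalization is therefore at most $1-(1-2^{-i})^2\le(3/4)^i$.

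Let $y^*\in Y$ be closest to $\sigma$, let $\eta=\tau(\sigma,y^*)$, and let $\Phi=-\log w(y^*)\ge0$. A returned pair satisfies $\sigma_\omega\ne g_\omega$, so it changes $\Phi$ by at most
$$-i\log(4/3)+i\log2\cdot\mathbb 1\{y^*_\omega\ne\sigma_\omega\}.$$
For each kind of search, the order times the probability of choosing it equals $1/2$. If $\tau(\sigma,g)>\varepsilon_j$, one of the two sets carries disagreement mass at least $\varepsilon_j/2$. By (2), the corresponding search then returns a pair with probability at least $1/2$. Also by (2), $\lambda\le16/\varepsilon_j$ in both searches. The conditional expected change of $\Phi$ is thus at most
$$-\tfrac1{14}\mathbb 1\{\tau(\sigma,g)>\varepsilon_j\}+6\eta/\varepsilon_j .$$
Summing over the steps, the vector $g$ of a uniformly random step satisfies
$$\mathbb P[\tau(\sigma,g)>\varepsilon_j]\le\frac{14\log|Y|}T+\frac{84\eta}{\varepsilon_j}\le0.16 .$$

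We return this vector, except that we stop with an arbitrary output if more than $10T/j$ expensive searches are requested. By Markov's inequality, this happens with probability at most $1/20$. The cost of every path is at most $CTj2^{j/2}+CT2^j/j\le CT2^j/j$. □

**Combining the scales.** The next lemma removes all conditions on $\sigma$ and $Y$ and bounds the error in expectation.

**Lemma 3.** *For every integer $J\ge1$ and every nonempty $Y\subset\mathfrak S_n$, there is a probe of cost at most $C_02^J\log(2|Y|)/J$ that returns $y\in Y$ with*
$$\mathbb E\,\tau(\sigma,y)\le C\big(\tau(\sigma,Y)+\varepsilon_J\big)\quad\text{for all }\sigma.$$
*Here $C_0$ is a universal constant.*

*Proof.* Keep the notation $y^*$ and $\eta$.

*Stage 0.* Take $m$ readings, and let $g_0$ be an element of $Y$ that disagrees with the fewest of them. This is a probe of weight 1. Suppose that $\tau(\sigma,y)\ge t\ge4\eta$. Let $I$ and $I^*$ indicate that $y$ and $y^*$ disagree with a given reading. Since $2^{I^*-I}\le1+I^*-I/2$, we have $\mathbb E\,2^{I^*-I}\le1-t/4$. Markov's inequality and a union bound give
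$$\mathbb P[\tau(\sigma,g_0)\ge t]\le|Y|e^{-mt/4}\qquad(t\ge4\eta). \tag{3}$$
Choose $m=b\lceil4(\log|Y|+3J)\rceil$. The right side is then at most $e^{-3Jbt}$ for $t\ge\max(4\eta,\varepsilon_0)$.

*Stages $j=1,\dots,J$.* Let $Y_j=\{y\in Y:\tau(y,g_{j-1})\le4\varepsilon_{j-1}\}$, which has diameter at most $32\varepsilon_j$. Run Lemma 2 on $Y_j$ independently $17(J-j+1)$ times. Let $g_j$ be an output that is within $2\varepsilon_j$ of more than half of the outputs and within $4\varepsilon_{j-1}$ of $g_{j-1}$. If there is none, or if $Y_j$ is empty, set $g_j=g_{j-1}$. In all cases,
$$\tau(\sigma,g_J)\le\tau(\sigma,g_j)+6\varepsilon_j\qquad(0\le j\le J). \tag{4}$$

Since $J/j\le J-j+1$, we have $\sum_{j=1}^J(J-j+1)2^j/j\le C2^J/J$. Stage 0 costs at most $C(\log|Y|+J)$. The total cost is therefore as stated.

*Error.* If $\eta>\varepsilon_0/1000$, then (3) and (4) give $\mathbb E\,\tau(\sigma,g_J)\le4\eta+8\varepsilon_0\le C\eta$.

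Otherwise, let $j^*\le J$ be the largest index with $\eta\le\varepsilon_{j^*}/1000$. Say that stage $j$ *fails* if $\tau(\sigma,g_j)>3\varepsilon_j$. Let $1\le j\le j^*$, and suppose that stage $j-1$ did not fail. Then $y^*\in Y_j$. By Lemma 2 and Hoeffding's inequality, more than half of the outputs of stage $j$ are within $\varepsilon_j$ of $\sigma$, except with probability at most $8^{-(J-j+1)}$. When this holds, an admissible output exists, and every admissible output is within $3\varepsilon_j$ of $\sigma$.

We split $\mathbb E\,\tau(\sigma,g_J)$ according to the first failure, using (4).

- A failure at stage 0 contributes at most $3\,\mathbb E[\tau(\sigma,g_0)\mathbb 1\{\tau(\sigma,g_0)>3\varepsilon_0\}]\le12\varepsilon_0e^{-9J}\le\varepsilon_J$.
- First failures at stages $1,\dots,j^*$ contribute at most $\sum_j9\varepsilon_{j-1}8^{-(J-j+1)}\le9\varepsilon_J$.
- If no stage up to $j^*$ fails, the error is at most $9\varepsilon_{j^*}\le9\max(\varepsilon_J,4000\eta)$.

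Finally, return an element $y\in Y$ closest to $g_J$. It satisfies $\tau(\sigma,y)\le2\tau(\sigma,g_J)+\eta$. □

*Proof of Theorem 2.* We first find a probe $G$ with outcomes in $Y$, length at most $k/4$, weight at most $e^{h/2}$, and expected error at most $C(\tau(\sigma,Y)+s^2/(kh))$. Put
$$x=h/s,\qquad b=\lfloor k/h\rfloor,\qquad J=\lfloor\log_2(x/(8C_0))\rfloor .$$
Then $\log(2|Y|)\le s\log(2ex)$. There is a universal $x_0$ such that $J\ge\frac12\log(2ex)$ whenever $x\ge x_0$. In that case the probe of Lemma 3 has cost at most $h/4$, and $\varepsilon_J\le Cs^2/(kh)$.

If $x<x_0$, use stage 0 alone with $m=\lfloor k/4\rfloor$. Integrating (3) bounds its expected error by $4\eta+4(1+\log|Y|)/m$. The second term is at most $Cs/k\le Cx_0s^2/(kh)$.

Next, take one more reading $(\omega,\sigma_\omega)$ and form
$$G_*=\sum_yG(y,\cdot)\,\mathbb 1\{y_\omega\ne\sigma_\omega\}.$$
Its expectation is the expected error of the probe, and $|G_*|\le e^{h/2}$.

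At most $k/4+1\le k/2$ pairs have been drawn. Complete their union to a set $\mathbf A$ of $k$ items, uniformly at random. By symmetry, $\mathbf A$ is a uniform $k$-subset, and $\sigma_{|\mathbf A}$ determines the orientation of every pair drawn. Define $u_y$ and $u_*$ by averaging $G(y,\cdot)$ and $G_*$ over the conditional law of the pairs given $\mathbf A$. Averaging preserves both the expectations and the bounds. □

*Proof of Theorem 1.* Fix $s$, take $Y$ attaining $D_{R(k,s)}(p)$, and apply Theorem 2 with $h=k$. For a ranking model $q$, set
$$q^Y(y)=\mathbb E_q\,u_y(\Pi),\qquad \Delta_Y(q)=\mathbb E_q\,u_*(\Pi).$$
The array $q(\sigma)\varphi_y(\sigma)$ is a coupling of $q$ and $q^Y$, so
$$\mathcal W(q,q^Y)\le\Delta_Y(q). \tag{5}$$
Both $|\Delta_Y(p)-\Delta_Y(q)|$ and $\|p^Y-q^Y\|_1$ are at most $e^{k/2}\theta_k(p,q)$. The triangle inequality gives $\mathcal W(p,q)\le2\Delta_Y(p)+2e^{k/2}\theta_k(p,q)$, and Theorem 2 bounds $\Delta_Y(p)$. □

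**Remark 1.** The construction borrows from quantum query complexity, although every statistic above is classical. Lemma 1 is a polynomial version of the search of Grover (1996), in the spirit of Beals et al. (2001). Combining such searches with a majority hypothesis comes from oracle identification, where Kothari (2014) obtained the optimal logarithmic saving in the exact, noiseless case. Salmon et al. (2024) obtained a quadratic gain in accuracy for quantum PAC learning, up to logarithmic factors. The update in Lemma 2 is the weighted majority rule of Littlestone & Warmuth (1994). Theorem 2 needs three properties at once: tolerance to arbitrary deviations from $Y$, no logarithmic loss, and bounded weights under passive sampling.

## 4. Estimation of the Full Ranking Model

Let $\Pi^{(1)},\dots,\Pi^{(N)}$ be independent observations. Theorem 2 gives unbiased estimators of the weights $p^Y$ and of the transport cost $\Delta_Y(p)$. We can thus select $Y$ from the data.

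**Definition 3** (Minimum distortion estimator). Fix an integer $1\le h\le k$. For each $Y\subset\mathfrak S_n$ with $1\le|Y|\le e^h$, apply Theorem 2 with the smallest $s$ such that $|Y|\le R(h,s)$, and compute
$$\widehat\Delta_Y=\frac1N\sum_{i=1}^Nu_*(\Pi^{(i)}),\qquad \widehat p^{\,Y}(y)=\frac1N\sum_{i=1}^Nu_y(\Pi^{(i)}).$$
Let $\widehat Y$ minimize $\widehat\Delta_Y$. The estimator $\widehat p_N$ is a probability distribution on $\widehat Y$ closest to $\widehat p^{\,\widehat Y}$ in $\ell_1$ norm.

**Theorem 3.** *For every ranking model $p$,*
$$\mathbb E\,\mathcal W(\widehat p_N,p)\le C\min_{1\le s\le h}\Big\{D_{R(h,s)}(p)+\frac{s^2}{kh}\Big\}+Ce^{2h}\sqrt{\frac{n\log n}N}.$$
*The last term can be dropped if $N\ge(nk)^3$ and*
$$h=\min\{k,\lceil(\log N)/18\rceil\}. \tag{6}$$

*Proof.* Definition 3 involves at most $2e^h(n!)^{e^h}$ empirical means, each of variables bounded by $e^{h/2}$. Let $\xi$ be their largest deviation from their expectations. Hoeffding's maximal inequality gives $\mathbb E\,\xi\le Ce^h\sqrt{n\log n/N}$.

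Since $p^{\widehat Y}$ is a probability distribution, $\|\widehat p_N-p^{\widehat Y}\|_1\le2e^h\xi$. By (5),
$$\mathcal W(\widehat p_N,p)\le\widehat\Delta_{\widehat Y}+3e^h\xi\le\min_Y\Delta_Y(p)+4e^h\xi. \tag{7}$$
Theorem 2 now gives the first claim. Under the additional conditions,
$$kh\,e^{2h}\sqrt{n\log n/N}\le e^{3h}nk/\sqrt N\le e^{3h}N^{-1/6}\le e^3 ,$$
so the last term is at most $C/(kh)$. □

For fixed $k$, the choice $h=k$ reaches the accuracy that Theorem 1 gives for exact marginals, using $O(n\log n)$ observations. The first inequality in (7) also lets the user assess the result without any assumption on $p$, because $\widehat\Delta_{\widehat Y}$ is computed from the data.

**Remark 2.** A transition at $k\approx\log N$ also occurs when learning a distribution of coin biases from $k$ tosses per coin (Tian et al., 2017; Vinayak et al., 2019). There the latent space is a known interval. Here it is the whole symmetric group, and its relevant part has to be learned. Recovery in transport distance relative to the best sparse approximation was studied by Indyk & Price (2011), for planar images and specially designed linear measurements.

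## 5. Optimality

**Theorem 4.** *Let $s,h,k,n$ be integers with $C\le s\le h\le k$ and $n\ge Ckh/s$. There are ranking models $p$ and $p'$ such that:*

1. *their marginals agree on all sets of at most $h$ items, and the laws of $\Pi$ under $p$ and $p'$ are within $e^{-19(h+1)}$ in total variation;*
2. *$\mathcal W(p,p')\ge c\,s^2/(kh)$;*
3. *some set $Y$ of cardinality at most $R(h,s)$ and VC dimension at most $s$ satisfies $\mathbb E\,\tau(\Sigma,Y)\le Cs/(kh)$ under both models.*

The distance in claim 2 exceeds the distortion in claim 3 by a factor of order $s$. Taking $h=k$ shows that the additive terms in Theorem 1 and Corollary 2 have the right order for large $s$ and $v$, however large a constant is put in front of the distortion.

The first step of the proof adapts the dual polynomial of Špalek (2008). The second is a block composition, a standard device for approximate degree and bounded indistinguishability (see Bogdanov et al., 2016).

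*Proof.* Set $t=\lfloor s/8000\rfloor\ge1$, $\ell=20t$, $r=\lceil h/t\rceil$ and $L=\ell r^2$. Then $L\asymp h^2/s$.

*Step 1: two laws with matching moments.* Let $\mathcal T=\{i^2:0\le i\le r\}\cup\{2,3,5\}$, and set
$$\psi(x)=\prod_{x'\in\mathcal T\setminus\{x\}}(x-x')^{-1}\qquad(x\in\mathcal T).$$
These are the coefficients of a divided difference, so $\psi$ annihilates all polynomials of degree at most $r+2$. Normalize its positive and negative parts to obtain probability distributions $\rho_0$ and $\rho_1$. They have disjoint supports and equal moments up to order $r$.

We have $|\psi(0)|=1/(30\,r!^2)$. For $1\le i\le r$,
$$\prod_{0\le j\le r,\ j\ne i}|i^2-j^2|=\frac{(r-i)!\,(r+i)!}2\ge\frac{r!^2}2 .$$
For $i\ge3$, also $(i^2-2)(i^2-3)(i^2-5)\ge i^6/5$, so $|\psi(i^2)|\le300|\psi(0)|i^{-6}$. The common normalizing constant is at least $|\psi(0)|$. Both laws therefore have second moment at most $25+300\sum_{i\ge3}i^{-2}\le175$, and mean at most 14.

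*Step 2: two random vectors.* A Hamming ball of radius $t$ in $\{0,1\}^\ell$ has at most $2^{0.3\ell}$ points. We can thus choose greedily an $(\ell/2)\times\ell$ matrix over $\mathbb F_2$ in which any $t$ columns are independent. Let $U$ be uniform on $\{0,1\}^\ell$, and let $U'$ be uniform on the row space. Their laws agree on any $t$ coordinates. With probability at least $1-2^{-0.2\ell}\ge1/2$, the vector $U$ is at distance more than $t$ from the row space. Every coupling of $U$ and $U'$ therefore has expected Hamming distance at least $t/2$.

Given $U$, build $X\in\{0,1\}^L$ from $\ell$ independent blocks of length $r^2$. In block $i$, the number of ones has law $\rho_{U_i}$ and their positions are uniform. Build $X'$ from $U'$ in the same way. We need three facts.

(a) *The laws of $X$ and $X'$ agree on any $h$ coordinates.* Within a block, the probability of a pattern on at most $r$ coordinates is a polynomial of degree at most $r$ in the number of ones. Its expectation does not depend on $U_i$. At most $t$ blocks contain more than $r$ of the chosen coordinates, and the laws of $U$ and $U'$ agree on these blocks.

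(b) *Every coupling of $X$ and $X'$ has expected Hamming distance at least $t/2$.* Indeed, block $i$ determines $U_i$, because $\rho_0$ and $\rho_1$ have disjoint supports.

(c) *With $|X|$ the number of ones, $\mathbb E(|X|-15\ell)_+\le44$, and likewise for $X'$.* Given $U$, the variable $|X|$ has mean at most $14\ell$ and variance at most $175\ell$. Apply $(z-\ell)_+\le z^2/(4\ell)$ to its centered version.

*Step 3: two ranking models.* Let $\alpha=e^{-20}h/k$ and $\gamma=\lfloor\alpha n/L\rfloor$. The hypothesis on $n$ gives $\gamma\ge1$, so $\gamma/n\asymp s/(kh)$. Choose $L$ disjoint groups of $\gamma$ items, and call their items *active*.

For $x\in\{0,1\}^L$, let $\sigma(x)$ list first the items of the groups with $x_i=1$, then the inactive items, then the remaining items. Each of these three parts is in increasing order. Changing one coordinate of $x$ affects only pairs that meet its group. It reverses all pairs between that group and the inactive items, of which there are at least $n/2$. Hence, with $|x-x'|$ the Hamming distance,
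$$\frac\gamma n|x-x'|\le\tau(\sigma(x),\sigma(x'))\le\frac{4\gamma}n|x-x'|. \tag{8}$$
Let $p$ and $p'$ be the laws of $\sigma(X)$ and $\sigma(X')$.

By (a), their marginals agree on every set with at most $h$ active items. The probability that $\mathbf A$ has more is at most $\binom k{h+1}\alpha^{h+1}\le e^{-19(h+1)}$. This proves claim 1. Claim 2 follows from (b) and (8).

For claim 3, take $Y=\{\sigma(x):|x|\le15\ell\}$. The bound on the distance follows from (c) and (8). Since $r\le32000h/s$ and $30\ell\le3s/40$,
$$|Y|\le(er^2/15)^{15\ell}\le r^{30\ell}\le R(h,s).$$

It remains to bound the VC dimension. Up to orientation, each nonconstant comparison has the form $x_j$ or $x_j(1-x_i)$. Call $j$ its head. Given a shattered set of comparisons, choose one for each head, and take $x$ with $|x|\le15\ell$ that makes exactly the chosen ones true. All heads lie in the support of $x$. So does the second coordinate of each comparison that was not chosen. The shattered set thus depends on at most $30\ell$ coordinates, and its size is at most $30\ell\le s$. □

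**Corollary 3** (Minimax rate). *Let $N\ge(nk)^3$ and let $h$ be given by (6). Suppose that $C\le s\le h$, $n\ge Ckh/s$ and $Cs/(kh)\le\eta\le1$. Then*
$$\inf_{\widehat p}\ \sup_{p:\ D_{R(h,s)}(p)\le\eta}\mathbb E\,\mathcal W(\widehat p,p)\ \asymp\ \eta+\frac{s^2}{k\min(k,\log N)} .$$
*The estimator $\widehat p_N$ attains this rate without knowing $s$ or $\eta$.*

*Proof.* The upper bound is Theorem 3. For the lower bound, suppose that two models give datasets at total variation distance at most $1/2$. By the triangle inequality, any estimator has risk at least a quarter of their Wasserstein distance under one of them.

The models of Theorem 4 belong to the class. If $h=k$, their datasets have the same law. Otherwise $N\le e^{18h}$, and the total variation distance is at most $Ne^{-19(h+1)}\le1/2$. This gives the second term.

For the first term, take $p,p'$ from Theorem 4 with $s=h=k$. Mix each of them, with weight $\eta$, with the same Dirac mass. The two mixtures belong to the class and have the same $k$-item marginals. By Kantorovich duality, their distance is $\eta\,\mathcal W(p,p')\ge c\eta$. □

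**Remark 3.** Individual rankings cannot be reconstructed with accuracy $s^2/k^2$. Let $s\le k\le n/2$. Use the embedding of step 3 with $s$ groups of $\gamma=\lfloor n/(2k)\rfloor$ items and with $x$ uniform. The model has $2^s\le R(k,s)$ atoms. Each group is missed by $\mathbf A$ with probability at least $1/2$, and its bit is then independent of $\Pi$. Any rule that completes $\Pi$ into a full ranking is therefore at expected distance at least $s\gamma/(4n)\ge s/(16k)$ from $\Sigma$, even if it knows $p$.

## 6. Computational Aspects

The estimator of Definition 3 enumerates sets of permutations and is not efficient. Theorem 1, however, applies to any ranking model that fits the marginals. Such a model can be found by the conditioning and rounding technique of Raghavendra & Tan (2012) and Yoshida & Zhou (2014), at the price of more observations.

**Proposition 2.** *Fix $k\ge4$ and $\varepsilon>0$. There is a constant $C_{k,\varepsilon}$ such that, from $N\ge C_{k,\varepsilon}n^k$ observations, one can compute in time polynomial in $n$ and $N$ a sampler for a ranking model $\widehat p$ with*
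$$\mathbb E\,\mathcal W(\widehat p,p)\le C\min_{1\le s\le k}\{D_{R(k,s)}(p)+s^2/k^2\}+\varepsilon .$$

*Proof.* By Theorem 1, it suffices to make $\mathbb E\,\theta_k(p,\widehat p)$ small. Let $\widehat P_A$ be $\binom nk$ times the empirical frequencies of the rankings of $A$. Let $\zeta$ be the average of $\|\widehat P_A-M_Ap\|_1$ over the $k$-subsets. It is the $\ell_1$ error of an empirical distribution on at most $n^k$ points, so $\mathbb E\,\zeta\le\sqrt{n^k/N}$.

Fix integers $B$ and $L$, and put $K=kL$. An assignment of labels from $[\![B]\!]$ to the items induces a ranking, with ties broken by item number. Consider the families $(Q_S)_{|S|\le K}$ of probability distributions on $[\![B]\!]^S$ that are consistent under restriction. A linear program of polynomial size finds the family whose induced $k$-item rankings are closest to $(\widehat P_A)$ in average $\ell_1$ distance. Its value is at most $\zeta+k^2/B$. Indeed, the labels $\lceil B\Sigma(i)/n\rceil$, with $\Sigma(i)$ the rank of $i$, reproduce $\Sigma_{|\mathbf A}$ unless two items of $\mathbf A$ share a label.

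The sampler draws $t$ uniformly from $\{0,k,\dots,(L-1)k\}$, then a uniform $t$-subset $T$, then labels on $T$ from $Q_T$. It labels every other item $i$ independently, using its conditional law under $Q_{T\cup\{i\}}$, and outputs the induced ranking.

Let $H_t$ be the average conditional entropy, under $Q$, of one label given $t$ others. This sequence is nonincreasing and lies in $[0,\log B]$. For $A$ disjoint from $T$, compare the conditional law of the labels on $A$ with the product of its marginals. Their average Kullback-Leibler divergence is
$$\mathbb E\sum_{i=0}^{k-1}(H_t-H_{t+i})\le\frac{k\log B}L .$$
Pinsker's inequality and the bound $\mathbb P[\mathbf A\cap T\ne\emptyset]\le kK/n$ give
$$\theta_k(p,\widehat p)\le2\zeta+\frac{k^2}B+\sqrt{\frac{2k\log B}L}+\frac{2kK}n .$$
Choose $B$, then $L$, then $C_{k,\varepsilon}$ large. If the last term is still too large, $n$ is bounded in terms of $k$ and $\varepsilon$. In that case, take $K=n$ and sample directly from $Q_{[\![n]\!]}$. □

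## 7. Conclusion

Short rankings do not observe the high-scale components of a ranking model, but nonnegativity constrains them. We have measured this constraint in transport distance. It determines a model up to its distortion and a term quadratic in the inverse length, with no dependence on the number of items.

The minimax rate is established in the range of Corollary 3, and the constants have not been optimized. The exact rate for smaller samples or smaller distortions remains open. So does the existence of an estimator whose running time is polynomial in both $n$ and the number of atoms.
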